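# Gradient complexity of partially separable convex minimization: a threshold between elements of two and three variables

Claude

*Autonomous unpublished manuscript*

**Abstract:**

A sparse Hessian matrix can be obtained from a few gradient differences. We ask when the whole minimization can also be done with few evaluations. We show that a sum of $m$ convex $L$-Lipschitz elements, each depending on two known linear forms ranging in $[-1,1]$, can be minimized to accuracy $\varepsilon$ in $O(\log^4(2mL/\varepsilon))$ rounds, where a round evaluates every element once. The coupling of the elements is arbitrary, and neither smoothness nor strong convexity is required. For a class of sparse functions of differences, gradients of the sum suffice. For elements of three variables no polylogarithmic bound is possible. On a standard $N\times N$ mesh, with $N$ large and the variables confined to a box, every randomized method needs $N^{1/24}$ rounds in the worst case to reach an inverse polynomial accuracy. This holds for strongly convex elements with polynomially bounded condition numbers, even if their Hessian matrices are supplied.

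**Keywords:** partially separable functions, convex optimization, gradient differences, oracle complexity, lower bounds.

## 1 Introduction

We study the minimization problem

$$F^*=\min_{x\in X}F(x),\qquad F(x)=\sum_{i=1}^m f_i(A_ix), \tag{1}$$

where the compact convex set $X\subset R^n$ and the $d\times n$ matrices $A_i$ are known, $d$ is small, and $m$, $n$ are large. Such functions are called partially separable [9], and the $f_i$ are their elements. We write $B=[-1,1]^d$ and $\|\cdot\|$ for the maximum norm. We assume that $A_iX\subset B$ and that every $f_i$ is convex and $L$-Lipschitz on $B$. A point $x\in X$ is an $\varepsilon$-solution if $F(x)\le F^*+\varepsilon$.

The elements are accessible only through evaluations, and arithmetic is exact. In one *round*, every element is evaluated at one point of $B$. These points may depend on all earlier rounds and need not come from a common vector $x$. Computing $F(x)$ and $\nabla F(x)$ element by element is one round, so a lower bound on rounds is also a lower bound on gradient evaluations.

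Our starting point is the report of Lukšan and Vlček [15]. They build a tridiagonal preconditioner for the truncated Newton method from two gradient differences, and they judge it by the total number of gradient evaluations. If the Hessian matrix is itself tridiagonal, a Newton step then costs a constant number of gradients. The same is true of any known pattern with boundedly many entries per row [4], [5]. This controls the cost of a step but not the number of steps. We ask which structures make the *total* number of evaluations almost independent of the dimension and the conditioning.

The analysis in [15] suggests a candidate. Positive definiteness is proved in its Theorem 4 by splitting the tridiagonal matrix into positive semidefinite $2\times2$ blocks. The nonlinear counterpart of this splitting is (1) with $d=2$.

The published approaches to (1) give the following bounds at high accuracy.

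- Accelerated gradient methods need $O(\sqrt\kappa\log(1/\varepsilon))$ gradients, where $\kappa$ is the condition number. Cutting plane methods need $O(n\log(1/\varepsilon))$ gradients [17].
- For univariate elements, Hochbaum and Shanthikumar [12] solve a sequence of piecewise linear problems. The number of pieces grows with $n$ and with the subdeterminants of the constraint matrix.
- For elements depending on boundedly many coordinates, Dong, Jiang, Lee, Padmanabhan and Ye [7] need only $O(m\log(m/\varepsilon))$ element gradients in total. This is the closest earlier result. Their evaluations are chosen one after another, so the resulting bound on rounds is still nearly linear in $m$. The interior point methods discussed in [7] take about $\sqrt m$ iterations.
- For quadratic functions with a graph Laplacian or diagonally dominant Hessian matrix, polylogarithmically many gradients suffice, even if the pattern is unknown [13].

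The known lower bounds for parallel and second order methods [2], [3], [6], [16] hide directions that involve many variables. They do not apply to small elements in a known pattern.

In this paper, we show that the threshold lies between $d=2$ and $d=3$. For $d\le2$ and arbitrary matrices $A_i$, polylogarithmically many rounds suffice (Theorem 1). For a class of sparse functions of differences, the rounds can be simulated by gradients of $F$ (Theorem 2). For $d=3$, polynomially many rounds are necessary (Theorem 3). Both cases occur on the same planar mesh. The upper bounds are proved in Section 2 and the lower bound in Section 3.

## 2 Polyhedral models for elements of two variables

Throughout this section, $B=[-1,1]^2$. A univariate element is treated by adding a zero row to $A_i$. We fix

$$\eta=1/45,\qquad \lambda=1-\eta .$$

The method subtracts an affine minorant from each element and approximates the nonnegative remainder with a constant *relative* accuracy. As in iterative refinement [1], repeating this gives a high absolute accuracy. We begin with one variable, where we use a version of the geometric rounding familiar from approximation schemes [11].

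**Lemma 1** *Let $\psi:[0,1]\to[0,\infty)$ be convex and $K$-Lipschitz, and let $0<\tau\le K/2$. Suppose that we can evaluate either subgradients of $\psi$, or values of $\psi$ up to a fixed unknown additive constant. Then $O(\log^2(K/\tau))$ evaluations give a continuous piecewise linear function $\hat\psi$ with $O(\log(K/\tau))$ pieces such that, for all $t,t'\in[0,1]$,*

$$\left|\hat\psi(t)-\hat\psi(t')-\psi(t)+\psi(t')\right|\le\eta\,(\psi(t)+\psi(t'))+\tau. \tag{2}$$

**Proof** Divide $[0,1]$ into $\lceil 8K/\tau\rceil$ equal intervals. On each interval, let $\sigma$ be the subgradient returned at its midpoint or, if only values are available, the difference quotient over the interval. The step function $\sigma$ is nondecreasing, and each of its values costs at most two evaluations. The oscillations of $\psi'$ over the intervals add up to at most $2K$, so $\int_0^1|\sigma-\psi'|\le\tau/4$.

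Obtain $\hat\sigma$ by rounding $\sigma$ towards zero to the set $\{0\}\cup\{\pm(\tau/2)(1+\eta)^k:k=0,1,\dots\}$. Then $|\hat\sigma-\sigma|\le\eta|\sigma|+\tau/2$. The function $\hat\sigma$ is nondecreasing and has $O(\log(K/\tau))$ possible values, so one binary search per value determines it. Let $\hat\psi$ be its primitive. For $t'<t$, the left side of (2) is at most

$$\int_{t'}^t|\hat\sigma-\psi'|\le\eta\int_{t'}^t|\psi'|+(1+\eta)\frac\tau4+\frac\tau2 .$$

Since $\psi$ is convex and nonnegative, $\int_{t'}^t|\psi'|\le\psi(t)+\psi(t')$. □

In two variables we also allow the argument to move slightly towards a given centre. Every point can then be moved onto one of logarithmically many concentric squares, whose sides are covered by Lemma 1.

**Lemma 2** *Let $g:B\to[0,\infty)$ be convex, $K$-Lipschitz and accessible as in Lemma 1. Let $z^0\in B$ and $0<\tau\le K/2$. Then $O(\log^3(K/\tau))$ evaluations determine, up to an additive constant, a convex polyhedral function $\underline g$ with $O(\log^2(K/\tau))$ pieces such that, for all $z\in B$,*

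$$\underline g(z)\le g(z),\qquad g\big(z^0+\lambda(z-z^0)\big)\le\frac54\,\underline g(z)+\frac14\,g(z^0)+7\tau. \tag{3}$$

**Proof** (a) Set $\gamma=g(z^0)$ and $r_j=2\lambda^j$, and let $J$ be the first index with $r_J\le\tau/K$. Intersect with $B$ the four sides of each square $\|z-z^0\|=r_j$, $0\le j\le J$. Let $\Sigma$ be the union of the resulting segments and the rectangle $\{z\in B:\|z-z^0\|\le r_J\}$. We construct a function $h$ on $\Sigma$ with

$$|h(z)+\gamma-g(z)|\le5\eta\,g(z)+e,\qquad e=\eta\gamma+3\tau. \tag{4}$$

On the rectangle, take $h=0$. On a segment $S$, apply Lemma 1 to $g$, and let $u\in S$ minimize the resulting approximation. For $z\in S$, inequality (2) gives $g(u)-g(z)\le\eta(g(u)+g(z))+\tau$, so $g(u)\le2g(z)+2\tau$. Apply Lemma 1 again on the segment from $z^0$ to $u$. Let $h(z)$ be the estimated increment of $g$ from $z^0$ to $u$ plus the estimated increment from $u$ to $z$. Its error is at most

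$$\eta\,(\gamma+2g(u)+g(z))+2\tau\le5\eta\,g(z)+\eta\gamma+3\tau,$$

which is (4). Where several definitions of $h$ meet, take the smallest value. We have used Lemma 1 at most $8(J+1)=O(\log(K/\tau))$ times.

(b) Let $H$ be the convex envelope of $h$ on the convex hull of $\Sigma$. Its graph is the lower convex hull of $O(\log^2(K/\tau))$ points in $R^3$, so it has $O(\log^2(K/\tau))$ pieces. By (4) and the convexity of $g$,

$$H+\gamma\ge(1-5\eta)\,g-e. \tag{5}$$

Let $z\in B$ and $z'=z^0+\lambda(z-z^0)$. There is $t\in[\lambda,1]$ such that $w=z^0+t(z-z^0)$ lies in $\Sigma$. Indeed, $t=1$ works if $\|z-z^0\|\le r_J$, and otherwise some $r_j$ lies between $\lambda\|z-z^0\|$ and $\|z-z^0\|$. Since $z'=(1-\lambda/t)z^0+(\lambda/t)w$, the value $H(z')$ is defined. Using $h(z^0)=0$, inequality (4), and $g(w)\le(1-t)\gamma+tg(z)$, we obtain

$$H(z')+\gamma\le\Big(1-\frac\lambda t\Big)\gamma+\frac\lambda t\big((1+5\eta)g(w)+e\big)\le(1+5\eta)\,(\lambda g(z)+\eta\gamma)+e. \tag{6}$$

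(c) Define

$$\underline g(z)=\frac{H(z')+\gamma-e}{1+5\eta}-\eta\gamma .$$

Then $\underline g\le\lambda g\le g$ by (6). By (5),

$$(1-5\eta)\,g(z')\le(1+5\eta)\,(\underline g(z)+\eta\gamma)+2e.$$

For $\eta=1/45$ this reads $g(z')\le\frac54\underline g(z)+\frac7{90}\gamma+\frac{27}4\tau$, which proves (3). □

The factor $\lambda$ in (3) is the same for all elements and all points. The individual moves therefore fit together into one move of the vector $x$, however the elements are coupled.

For multipliers $s=(s_1,\dots,s_m)$, $s_i\in R^2$, define

$$\ell_i(z)=s_i^Tz+\min_{u\in B}\big(f_i(u)-s_i^Tu\big),\qquad \Phi(s)=\min_{y\in X}\sum_{i=1}^m\ell_i(A_iy).$$

Thus $\ell_i$ is the largest affine minorant of $f_i$ on $B$ with slope $s_i$, and $\Phi(s)\le F^*$. The following method never needs the additive constants in $\ell_i$ or $\underline g_i$.

**Polyhedral refinement method:**

(1) Choose $x\in X$. Set $s=0$ and $\tau=\varepsilon/(28m)$.

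(2) Repeat the following steps $\lceil\log_2(4mL/\varepsilon)\rceil$ times.

- (a) For all $i$ simultaneously, apply Lemma 2 to $g_i=f_i-\ell_i$ with $K=3L$ and centre $A_ix$, obtaining $\underline g_i$.
- (b) Find a minimizer $\hat x$ of $\sum_i(\ell_i+\underline g_i)(A_iy)$ over $y\in X$. Find affine functions $a_i\le\ell_i+\underline g_i$ on $B$ such that $\sum_ia_i(A_iy)$ has the same minimum value over $X$.
- (c) Replace $x$ by $x+\lambda(\hat x-x)$. Replace $s_i$ by the slope of $a_i$, with both components truncated to $[-L,L]$.

The functions $a_i$ exist by the minimax theorem, applied to convex combinations of the affine pieces of $\ell_i+\underline g_i$. If $X$ is a polytope, step (b) solves a linear program and its dual. The truncation in (c) keeps every $g_i$ $3L$-Lipschitz.

**Theorem 1** *Consider problem (1) with $d\le2$, and let $0<\varepsilon\le L$. The polyhedral refinement method finds an $\varepsilon$-solution in*

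$$O\big(\log^4(2mL/\varepsilon)\big)$$

*rounds. It is deterministic and can be run with values of the elements alone or with their subgradients alone. The implied constant is absolute.*

**Proof** Consider one iteration leading from $(x,s)$ to $(x^+,s^+)$. Denote the gaps by $\Gamma=F(x)-\Phi(s)$ and $\Gamma^+=F(x^+)-\Phi(s^+)$. Put

$$\Lambda(y)=\sum_i\ell_i(A_iy)-\Phi(s),\qquad v=\Lambda(\hat x)+\sum_i\underline g_i(A_i\hat x).$$

Then $\Lambda\ge0$ on $X$ and $\Gamma=\Lambda(x)+\sum_ig_i(A_ix)$. The choice of $\hat x$ and the inequalities $\underline g_i\le g_i$ give $v\le\Gamma$.

(a) We first check that truncation does no harm. Let $a\le f_i$ be affine on $B$, and suppose that the first component of its slope exceeds $L$. The affine function $\tilde a(z)=a(1,z_2)-L(1-z_1)$ satisfies

$$a(z)\le\tilde a(z)\le f_i(1,z_2)-L(1-z_1)\le f_i(z)$$

on $B$. The other sign and the other component are treated in the same way. Hence $f_i$ has an affine minorant with slope $s_i^+$ that lies above $a_i$ on $B$, and

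$$\Phi(s^+)\ge\Phi(s)+v. \tag{7}$$

(b) Since $\Lambda(x^+)=\lambda\Lambda(\hat x)+\eta\Lambda(x)\le\frac54\Lambda(\hat x)+\frac14\Lambda(x)$, summing the second inequality of (3) over the elements gives

$$F(x^+)-\Phi(s)=\Lambda(x^+)+\sum_ig_i(A_ix^+)\le\frac54v+\frac14\Gamma+7m\tau.$$

Together with (7), this implies

$$\Gamma^+\le\frac14v+\frac14\Gamma+7m\tau\le\frac12\Gamma+7m\tau.$$

(c) The initial gap is at most $2mL$. The final gap is therefore at most $\varepsilon/2+14m\tau=\varepsilon$, and it bounds $F(x)-F^*$. By Lemma 2, an iteration takes $O(\log^3(2mL/\varepsilon))$ rounds. □

**Example 1** Theorem 1 covers all sums $\sum f_{jk}(x_j,x_k)$ of convex Lipschitz terms on a box, over any graph, including the complete graph. It also covers the planar functionals

$$\int\big(W(\xi,\nabla u)+V(\xi,u)\big)\,d\xi,$$

discretized by piecewise linear finite elements with nodal quadrature for $V$ and bounded nodal values. Here $W$ and $V$ are finite and convex in their second arguments. The triangulation is arbitrary, because $\nabla u$ on a triangle consists of two linear forms.

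In the setting of [15], only the gradient of the sum is available. For the following functions, the element gradients can be recovered from it by gradient differences.

**Theorem 2** *Let $X=[0,1]^n$ and*

$$F(x)=\sum_{j=1}^n\varphi_j(x_j)+\sum_if_i(A_ix).$$

*Here either $A_ix=x_k-x_j$ for a pair $S_i=\{j,k\}$, or $A_ix=(x_k-x_j,x_l-x_j)$ for a triple $S_i=\{j,k,l\}$. Let all $\varphi_j$ and $f_i$ be convex and differentiable on the whole line or plane, and $L$-Lipschitz on its unit ball. Suppose that two sets $S_i$ share at most one index, and that every index lies in at most $\Delta$ sets, where $1\le\Delta\le n$.*

*If the sets are known and $0<\varepsilon\le L$, an $\varepsilon$-solution can be found from $O(\Delta^3\log^4(2nL/\varepsilon))$ evaluations of $\nabla F$. If all the sets are pairs, it suffices to know $\Delta$ instead of the sets.*

**Proof** (a) By moving linear terms from the $f_i$ to the $\varphi_j$, we may assume that $\nabla f_i(0)=0$. The Lipschitz constants remain $O(\Delta L)$. Call two indices neighbours if they lie in a common set.

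We have $\varphi_j'(t)=\partial_jF(u)$ whenever $u$ equals $t$ at $j$ and at its neighbours. Next, let $j\in S_i$ and let $z$ be an argument of $f_i$. Choose $u$ with $u_j=0$ and $A_iu=z$, vanishing at the neighbours of $j$ outside $S_i$. All other terms containing $x_j$ then have zero argument. So $\partial_jF(u)-\partial_jF(0)$ is the derivative of $f_i(A_ix)$ with respect to $x_j$ at $A_ix=z$. These derivatives give $\nabla f_i(z)$.

Each measurement prescribes $u$ only at one index and its at most $2\Delta$ neighbours. Colour the indices greedily with $4\Delta^2+1$ colours so that these neighbourhoods are disjoint for indices of the same colour. Measurements at such indices can share one vector $u$, whose remaining components we set to zero. A round needs at most $\Delta+1$ measurements per index, so it costs $O(\Delta^3)$ gradients. Now apply Theorem 1.

(b) Let the sets be unknown pairs. For $u\in\{0,2\}^n$ with $u_j=0$,

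$$\partial_jF(u)-\partial_jF(0)=\sum_{k:\,u_k=2}c_{jk}.$$

Here $c_{jk}\le0$ by convexity, and $c_{jk}=0$ unless $k$ is a neighbour of $j$. There is a family of $O(\Delta^2\log 2n)$ vectors in $\{0,2\}^n$ with the following property [8]: for every index $k$ and every set of at most $\Delta+1$ other indices, some member equals $2$ at $k$ and vanishes on that set. Hence $c_{jk}=0$ if and only if some member with $u_j=0$ and $u_k=2$ gives a zero difference.

If $c_{jk}=c_{kj}=0$, the corresponding term is absent or affine on $[-2,2]$. It can be absorbed in $\varphi_j$ and $\varphi_k$ without changing $F$ or $\nabla F$ on $[-1,1]^n$. For pairs, all measurements in (a) lie in this cube, so (a) applies to the detected pairs. □

## 3 A lower bound for elements of three variables

Lemma 2 has no analogue in three variables.

**Example 2** Let $g(z)=\max\big(0,\sqrt{z_1^2+z_2^2}-z_3\big)$ and $z^0=0$. If $\underline g$ satisfies (3), then in the plane $z_3=1/2$ the polygon $\{\underline g\le0\}$ lies between concentric discs of radii $1/2$ and $1/2+7\tau/\lambda$. It must have at least of the order of $\tau^{-1/2}$ sides.

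This example excludes only one method. We now show that information hidden in such a round cone defeats all methods. For $1\le k,l\le N$, put $S_{kl}=\{(k,l),(k+1,l),(k,l+1)\}$. Index the variables by the union of these sets, and consider

$$F(x)=\sum_{k,l=1}^Nf_{kl}(x_{k,l},x_{k+1,l},x_{k,l+1}),\qquad x\in[-1,1]^n. \tag{8}$$

The Hessian matrix has the standard seven-point pattern. We allow more than ordinary rounds: in a *stage of width $Q$*, the method obtains the value, the gradient and the Hessian matrix of every element at up to $Q$ points of $[-1,1]^3$, chosen before the stage.

**Theorem 3** *There is an absolute constant $c$ with the following property. Let $R,Q\ge1$ be integers and*

$$N\ge c\,Q^9\big(R\log_2(2RQ)\big)^{23}.$$

*For every randomized method using $R$ stages of width $Q$, there is a function (8) for which the method returns an $N^{-c}$-solution with probability less than $1/8$. The elements of this function are twice continuously differentiable on $[-1,1]^3$ and satisfy $N^{-c}I\preceq\nabla^2f_{kl}\preceq N^cI$. Both $f_{kl}$ and $\nabla^2f_{kl}$ are $N^c$-Lipschitz.*

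*In particular, for large $N$, more than $N^{1/24}$ rounds are necessary.*

The proof encodes a pointer chasing problem [19] in convex constraints. A unit mass moves through layers and must use one hidden line of a finite plane in each layer. The difficulty is that convexity lets the mass split. Distinct lines share at most one point, as in the designs of [18], and this will prevent the misplaced mass from growing exponentially. The correct line differs from the others only by a small bias in its hidden bits, so sampling does not reveal it.

**Parameters.** Fix an even, infinitely differentiable function $\chi$, supported in $[-1/4,1/4]$, with $|\chi''|\le2$ and $\beta=\chi(0)\in(0,1]$. Let $H=c_0\log_2(2RQ)$. Let $\rho$, and then $p$, be the least powers of two such that

$$\rho\ge3600\,QR^2H^2,\qquad p\ge(4RH\rho^2/\beta)^2 .$$

Set $h=\log_2(p\rho)$, $T=(R+1)h$ and $\delta=\sqrt{h/p}$. Since $h=O(\log(2RQH))$, a large absolute constant $c_0$ gives $h\le H$. Then $T\le2RH$, and

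$$\frac{\rho^2}{\beta\delta p}\le\frac1{2T},\qquad \frac{RTQh}{\rho}\le\frac1{1800},\qquad T\le\rho,\qquad 36\delta^2\le\frac12 . \tag{9}$$

Moreover,

$$T\rho p^2=O\big(Q^9(RH)^{23}\big). \tag{10}$$

**Hidden data.** In the affine plane over the field with $p$ elements, choose $\rho$ slopes and number them $1,\dots,\rho$. Identify the $p\rho$ lines having these slopes with the words $w\in\{0,1\}^h$. The first $\log_2\rho$ bits of $w$ give the number $j(w)$ of its slope, and the remaining bits give its intercept. Each line has $p$ points, and each of the $p^2$ points lies on exactly one line of every chosen slope.

Draw independent uniform bits $\omega_1,\dots,\omega_T$, and put $\omega_t=0$ for $t\le0$. The *correct line* of layer $t$ is

$$w_t=(\omega_{t-h+1},\dots,\omega_t).$$

A *cell* is a triple $(t,w,q)$ with $1\le t\le T$ and $q\in w$. Given $\omega$, every cell is independently declared *free* or *blocked*. It is free with probability $1/2+3\delta$ if $w=w_t$, and with probability $1/2$ otherwise.

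We call the data *regular* if, in every layer, the correct line has at least $(1/2+2\delta)p$ free cells and every other line has at most $(1/2+\delta)p$. By Hoeffding's inequality and (9), the data are irregular with probability at most

$$T2^he^{-2\delta^2p}\le T2^{-h}\le1/p. \tag{11}$$

For every layer $t$ and point $q$, define

$$\phi_{t,q}(\theta)=\theta^2+\sum_{w\ni q:\ (t,w,q)\text{ blocked}}\chi(\theta-j(w)).$$

The terms of the sum have disjoint supports, so $\phi_{t,q}$ is convex.

**Constraints.** For $1\le t\le T$ we use nonnegative variables $u_{t,w}$, $y_{t,w,q}$ and $a^{(\nu)}_{t,q}$, $\nu=0,1,2$. We set $u_{0,w}=1$ for the zero word and $u_{0,w}=0$ otherwise. With a parameter $0<\sigma\le1/(2\rho)$, consider the system

$$u_{t,v0}+u_{t,v1}=u_{t-1,0v}+u_{t-1,1v},\qquad v\in\{0,1\}^{h-1}, \tag{12}$$

$$y_{t,w,q}\le u_{t,w},\qquad \sum_{q\in w}y_{t,w,q}\ge\Big(\frac12+2\delta\Big)p\,u_{t,w}, \tag{13}$$

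$$a^{(\nu)}_{t,q}=\sum_{w\ni q}j(w)^\nu\,y_{t,w,q}, \tag{14}$$

$$\big(a^{(0)}_{t,q}+\sigma\big)\ \phi_{t,q}\bigg(\frac{a^{(1)}_{t,q}}{a^{(0)}_{t,q}+\sigma}\bigg)\le a^{(2)}_{t,q}. \tag{15}$$

Only (15) depends on the hidden data. It involves three variables, and its left side is convex, being the perspective of a convex function.

For regular data the system has a solution. Put $u_{t,w_t}=1$, put $y=1$ in the free cells of the correct lines, set all other $u$ and $y$ to zero, and define $a$ by (14). Every triple $(a^{(0)},a^{(1)},a^{(2)})$ is then zero or equals $(1,j,j^2)$, where $j$ is the slope number of a free cell at that point. In the first case, (15) holds since $\phi_{t,q}(0)=0$. In the second case $|j/(1+\sigma)-j|\le1/2$, so the left side of (15) equals $j^2/(1+\sigma)\le j^2$.

If $(t,w,q)$ is blocked and $j=j(w)$, the tangent at $j$ gives $\phi_{t,q}(\theta)\ge2j\theta-j^2+\beta$. Therefore (15) implies

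$$\beta a^{(0)}_{t,q}\le a^{(2)}_{t,q}-2j\,a^{(1)}_{t,q}+j^2a^{(0)}_{t,q}+\sigma\rho^2. \tag{16}$$

By (14), the right side equals $\sum_{w'\ni q}(j(w')-j)^2y_{t,w',q}+\sigma\rho^2$. So every blocked cell satisfies, up to the error $\sigma\rho^2$,

$$\beta\,y_{t,w,q}\le\rho^2\sum_{w'\ni q,\ w'\ne w}y_{t,w',q}. \tag{17}$$

In words, a blocked cell can carry mass only if other lines bring mass to the same point.

**Lemma 3** *Let the data be regular and $\zeta=1/(16T2^h)$. Let $u,y\ge0$ satisfy each of (12), (13), and (17) for the blocked cells, with error at most $\zeta$. Then $w_T$ is the unique maximizer of $u_{T,w}$.*

**Proof** Let $e_t=\sum_{w\ne w_t}u_{t,w}$, so that $e_0=0$. Fix $t\ge1$, and let $w$ be obtained from $w_t$ by changing the last bit. The first $h-1$ bits of $w_t$ are the last $h-1$ bits of $w_{t-1}$. Summing (12) over all other words $v$ gives

$$e_t\le e_{t-1}+u_{t,w}+2^h\zeta. \tag{18}$$

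Let $Y$ be the sum of $y_{t,w,q}$ over the blocked cells of $w$. By (13) and regularity,

$$Y\ge\Big(\frac12+2\delta\Big)p\,u_{t,w}-\zeta-\Big(\frac12+\delta\Big)p\,(u_{t,w}+\zeta)\ge\delta p\,u_{t,w}-2p\zeta .$$

Now sum (17) over these cells and use $y_{t,w',q}\le u_{t,w'}+\zeta$. Every line $w'\ne w$ occurs at most once. The line $w_t$ does not occur, because it is parallel to $w$. Hence

$$\beta Y\le\rho^2(e_t+2^h\zeta)+p\zeta .$$

Combining the last two inequalities with (9), we get

$$u_{t,w}\le\frac{\rho^2}{\beta\delta p}\,(e_t+2^{h+1}\zeta)\le\frac{e_t}{2T}+2^h\zeta .$$

Thus (18) gives $(1-1/(2T))\,e_t\le e_{t-1}+2^{h+1}\zeta$. Since $(1-1/(2T))^{-T}\le2$, we conclude that $e_T\le4T2^h\zeta=1/4$. Summing all the equations (12) gives $\sum_wu_{T,w}\ge1-T2^h\zeta=15/16$. Therefore $u_{T,w_T}\ge11/16>e_T$. □

Next we show that $w_T$ cannot be learned quickly. The argument uncovers the hidden data stage by stage, as in [16].

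**Lemma 4** *Suppose that a method works in $R$ stages. In each stage, it reads the states of at most $Qp^2$ cells per layer, chosen before that stage. Then it outputs $w_T$ with probability at most $2^{-h}+1/10$.*

**Proof** By fixing its random choices, we may assume that the method is deterministic. We may also assume that it reads no cell twice. Let $P$ be the joint distribution of $\omega$ and the answers. Call a reading of $(t,w,q)$ in stage $r$ *early* if $w=w_t$ and $t>rh$. Let $P'$ be the distribution obtained when early readings are answered by fair coins and everything else is unchanged.

Under $P'$, the conditional distribution of the answers in stages $1,\dots,r$, given $\omega$, depends only on $\omega_1,\dots,\omega_{rh}$. These answers are therefore independent of the later bits. In particular, the output is independent of $w_T$, and it is correct with probability $2^{-h}$.

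For the same reason, the cells chosen in stage $r$ are independent of the bits with indices greater than $(r-1)h$. If $t>rh$, then $w_t$ consists of such bits. It is thus uniform among the $p\rho$ lines and independent of the chosen cells. The expected number of early readings under $P'$ is consequently at most $RTQp^2/(p\rho)$.

An early reading contributes $-\frac12\ln(1-36\delta^2)\le36\delta^2$ to the Kullback-Leibler divergence of $P'$ from $P$, and other readings contribute nothing. By the chain rule and (9),

$$D(P'\,\|\,P)\le\frac{36\,\delta^2p\,RTQ}{\rho}=\frac{36\,RTQh}{\rho}\le\frac1{50}.$$

Pinsker's inequality now bounds the total variation distance of $P$ and $P'$ by $1/10$. □

It remains to place the system on the mesh. We use the standard device of crossing two wires by forming their sum. Quadratic problems are simulated on grids in a related way in [14].

**Proof of Theorem 3** (a) Introduce partial sums as new variables, so that (12)-(14) become linear relations with at most three variables each. Together with (15), we have $O(T\rho p^2)$ variables and relations. The solution described above has all its components in $[0,p]$.

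Give every variable its own horizontal row of the mesh. For every occurrence of a variable in a relation, start a vertical column at its row and continue it above all the rows. Place the columns of each relation next to one another, and keep all rows and columns at least four steps apart. Above the rows, join the columns of each relation by disjoint grid paths to the points of one set $S_{kl}$, and impose the relation there. Along rows, columns and paths, require adjacent mesh variables to be equal. Any two horizontally or vertically adjacent points lie in a common set $S_{kl}$.

Suppose that a column crosses the row of another variable, and take the crossing as the origin. Replace the four equations containing $x_{0,0}$ by

$$x_{0,0}=x_{1,0}+x_{0,1},\qquad x_{0,0}=x_{-1,0}+x_{-1,1},\qquad x_{0,0}=x_{0,-1}+x_{1,-1},$$

$$x_{-1,1}=x_{0,1},\qquad x_{1,-1}=x_{1,0}.$$

Each of these equations involves a single set $S_{kl}$. Together they force $x_{-1,0}=x_{1,0}$ and $x_{0,-1}=x_{0,1}$, and they do not restrict the two transmitted values.

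By (10), the construction fits into the $N\times N$ mesh, and $T\rho p^2\le N$, if $c$ is large. For regular data, all the mesh relations have a common solution in $[0,2p]^n$.

(b) Suppose that a point of $[0,2p]^n$ violates no mesh relation by more than $\sigma$. Then all copies of a variable differ by $O(N\sigma)$. Read each variable at the left end of its row. The relations (12)-(14) and (16) have $N^{O(1)}$ terms and coefficients of size $N^{O(1)}$. So they hold with error $N^{O(1)}\sigma$, and so does (17). The exponent is absolute and does not depend on $\sigma$. Choose $\sigma=N^{-c_1}$, with an absolute constant $c_1$ so large that this error is at most $\zeta$ and $\sigma\le1/(2\rho)$. For regular data, Lemma 3 then recovers $w_T$ from the point.

(c) Replace each equation $\pi=0$ by the penalty $\pi^2$, and each inequality $\pi\le0$ by the penalty $\max(\pi,0)^3$. These functions are convex and have Lipschitz continuous second derivatives on the box. Their derivative bounds and Lipschitz constants are polynomial in $p$ and $1/\sigma$. Map $[0,2p]$ affinely onto $[-1,1]$, and assign each penalty to one set $S_{kl}$ containing its variables. Let $f_{kl}(z)$ be the sum of the assigned penalties and of

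$$\mu\,(z_1^2+z_2^2+z_3^2),\qquad \mu=\frac{\sigma^3}{6N^2}.$$

For large $c$, these elements have the properties stated in the theorem, and $N^{-c}\le\sigma^3/2$.

For regular data, $F^*\le3N^2\mu=\sigma^3/2$. At an $N^{-c}$-solution, every penalty is therefore at most $\sigma^3$, and no relation is violated by more than $\sigma$. By (b), such a solution determines $w_T$.

(d) In each layer, only the $p^2$ elements containing a relation (15) depend on the hidden data, and each contains one such relation. The bumps in $\phi_{t,q}$ have disjoint compact supports. So, near any given point, such an element depends on at most one cell, and the point determines which. A stage of width $Q$ can thus be simulated by reading at most $Qp^2$ cells per layer.

By Lemma 4 and (11), the probability of finding an $N^{-c}$-solution, conditioned on regular data, is at most

$$\frac{2^{-h}+1/10}{1-1/p}<\frac18 .$$

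The same bound then holds for at least one regular choice of the data. The last assertion follows by taking $Q=1$ and $R=\lceil N^{1/24}\rceil$. □

**Remark 1** The two sides of the threshold can be compared on the mesh (8), with gradients of $F$ as the only information. Two sets $S_{kl}$ share at most one point, and each point lies in at most three of them. Suppose that the elements have the form

$$W_{kl}(x_{k+1,l}-x_{k,l},\ x_{k,l+1}-x_{k,l})+V_{kl}(x_{k,l}),$$

where $W_{kl}$ and $V_{kl}$ are convex and differentiable, with polynomially bounded Lipschitz constants. After rescaling the box, Theorem 2 gives any fixed inverse polynomial accuracy with $O(\log^4N)$ gradients. For general convex elements on the same triples, more than $N^{1/24}$ gradients can be necessary.

**Remark 2** Colouring the point $(k,l)$ by $k+3l$ modulo $7$ shows that the Hessian matrix of (8) can be estimated from seven gradient differences. The obstacle in Theorem 3 is therefore not the cost of a Newton step. Even with exact Hessian matrices, exact linear algebra and a bounded number of trial points in the box per step, a Newton method needs polynomially many steps in the worst case. No preconditioner can remove this cost.

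## 4 Implementation notes and limitations

If $X$ is a polytope, the method of Theorem 1 solves $O(\log(2mL/\varepsilon))$ linear programs. Each has $O(m\log^2(2mL/\varepsilon))$ constraints in addition to those defining $X$. The binary searches for different slopes and different segments are independent. The method can therefore be arranged in $O(\log^2(2mL/\varepsilon))$ stages, each evaluating every element at $O(\log^2(2mL/\varepsilon))$ points.

Our bounds count evaluations in exact arithmetic. The constants are large, we have made no numerical experiments, and we claim no practical advantage over the truncated Newton method.

Theorem 1 requires access to convex elements. This is more than convexity of their sum (see [10]), and we obtain such access from $\nabla F$ alone only for the functions of Theorem 2. Theorem 3 concerns inverse polynomial accuracy and evaluations inside the box, and it does not cover band patterns. Its exponent $1/24$ has not been optimized. Together with [7], it shows that the worst-case number of rounds for elements of three variables at this accuracy is $m^{\Theta(1)}$, whereas for elements of two variables it is $O(\log^4m)$.
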